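# The Price of Fixed Equalizers and Beamforming in Robust Downlink Multiuser MISO Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—A base station that knows its users' channels only up to bounded errors can guarantee quality of service in several ways. The simplest sends one beam per user and fixes every equalizer in advance. The most general linear one uses transmit covariances of any rank and receivers that know their channels exactly. We determine the worst-case gap between them when the errors lie in balls and interference is treated as noise. Every covariance design can be rounded to beams with fixed equalizers, without increasing the transmit covariance, so that user $k$ loses at most $-\log_2(1-w_k)$ bits. The weights $w_k$ are explicit and sum to one, and the bound is sharp. Hence all users but one together lose at most 1.45 bits, whatever the system size, channels and error radii. If the receivers may adapt, all $K$ users together lose at most $\log_2K+6$ bits, and the leading term cannot be reduced. We also prove that the mean square error design of Vučić and Boche coincides with their conic restriction of the SINR problem, as their simulations suggested. For box-shaped errors, rounding costs at most one more bit per user. Finally, for balls and unlimited power, the largest load with fixed equalizers equals a fractional rank of the estimated channel, and no covariance design exceeds it by more than one. This yields the exact feasibility threshold of large i.i.d. Rayleigh systems.**

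***Index Terms*—Multiuser multiple-input single-output (MISO) systems, worst-case robustness, equalization, semidefinite relaxation, feasibility.**

## I. Introduction

A base station (BS) with an antenna array can serve several single-antenna users at once, provided that it knows their channels well enough to control the interference. In the worst-case approach to imperfect channel state information (CSI), each channel is known to lie in a bounded region, and the quality-of-service (QoS) targets must hold throughout that region.

Under such uncertainty, two choices matter that are immaterial with perfect CSI. A receiver may adapt its equalizer to the true channel, or use a coefficient fixed in advance. A user's signal may be sent on one beam, or with a covariance of higher rank. Vučić and Boche [1] showed that the simplest combination, beams with fixed equalizers and mean square error (MSE) targets, leads to a semidefinite program (SDP). In their simulations it matched a more expensive convex restriction of the problem with signal-to-interference-plus-noise ratio (SINR) targets. They left open the exact SINR problem, and with it the gain available from adaptive receivers.

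The main problem of this paper is to bound what both refinements together can gain. Each user has its own channel error, so one might expect the gain to grow in proportion to the number of users. It does not. The refinements help a user only to the extent that its own signal occupies the dominant eigenvector of the transmit covariance. That direction is the same for all users, and they have to share it.

### A. Related Work and Contributions

The conic restriction of the SINR problem was posed in [2]. The MSE design appears in [1] and, independently, in [3], and was extended to multicell systems in [4]. It has been treated as a conservative approximation of the conic restriction. An exact SDP for the latter was given in [5], using Hildebrand's description of Lorentz-positive maps [6]. For $M$ antennas and $K$ users, it needs matrix inequalities of order $MK$.

Allowing covariances of any rank gives the semidefinite relaxation of [7]. Its solutions usually have rank one in simulations, and sufficient conditions for this were found in [8]–[10]. For example, [9] covers small errors or two antennas. The condition in [10] requires each estimate to be separated from the span of the others by a margin that grows with $K$. With perfect CSI, feasibility is governed by the load $\sum_k\gamma_k/(1+\gamma_k)$ of the SINR targets $\gamma_k$ and by the channel rank [11], [12].

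To the best of our knowledge, no published result bounds the loss of the MSE design, or of rounding the relaxation, on all instances. Our contributions are as follows. The uncertainty regions are balls unless stated otherwise.

- We bound the loss of beams with fixed equalizers relative to arbitrary covariances with adaptive receivers (Theorem 1). The bound holds on every instance and is sharp.
- We prove that the MSE design and the conic restriction are the same problem, for arbitrary complex ellipsoids (Theorem 2).
- With adaptive receivers, we show that the worst-case total loss of beamforming is $(1+o(1))\log_2K$ bits (Theorem 3).
- We extend the first bound, with one extra bit per user, to centrally symmetric regions of a common shape, including boxes (Theorem 4).
- We find the robust counterpart of the channel rank (Theorem 5), and the feasibility threshold of large systems (Corollary 2).

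Some ingredients are known. Extracting the beam $Wh^*/(hWh^*)^{1/2}$ from a covariance $W$ is standard under perfect CSI; see, e.g., [13]. The convexity behind Theorem 2 is of the kind that underlies the complex S-lemma with two constraints [14]. The SDP in Theorem 5 is a form of the relaxation used for fair principal component analysis [15]. Robust precoders that diagonalize the estimated channel are known in single-user systems [16].

### B. Notation

Channels are row vectors and beams are column vectors. The conjugate transpose is $(\cdot)^*$, the Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The $k$th standard basis vector is $e_k$. We write $A\preceq B$ if $B-A$ is positive semidefinite, and $x_+=\max\{x,0\}$. Scalar functions act on Hermitian matrices through their eigenvalues. Logarithms are to base two.

### C. Outline of the Paper

Section II introduces the model. Section III proves the main theorem. Section IV treats the SINR-constrained problems, and Section V treats rectangular regions. Feasibility is analyzed in Section VI, and Section VII concludes the paper.

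## II. System Model

The BS has $M$ antennas and serves $K$ users. User $k$ has noise variance $\sigma_k^2>0$, and its channel lies in

$$\mathcal H_k=\{h\in\mathbb C^{1\times M}:\|h-\hat h_k\|\le\varepsilon_k\},\qquad \varepsilon_k>0. \tag{1}$$

The estimates $\hat h_k$ form the rows of $\hat H$.

A *covariance design* superposes independent signals with covariances $W_1,\dots,W_K\succeq0$. With $S=\sum_kW_k$, the transmit power is $\operatorname{Tr}S$, and

$$\mathrm{SINR}_k(h)=\frac{hW_kh^*}{h(S-W_k)h^*+\sigma_k^2}. \tag{2}$$

The design *meets the targets* $\gamma_k>0$ if $\mathrm{SINR}_k(h)\ge\gamma_k$ for all $k$ and all $h\in\mathcal H_k$. The target rates are $R_k=\log(1+\gamma_k)$.

A *beamformer* $G=[g_1\ \cdots\ g_K]$ is the special case $W_k=g_kg_k^*$. If user $k$ multiplies its received signal by $a_k\in\mathbb C$, then

$$\mathrm{MSE}_k(h)=\|a_khG-e_k^*\|^2+|a_k|^2\sigma_k^2. \tag{3}$$

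Let $m_k(G)=\inf_{a_k}\max_{h\in\mathcal H_k}\mathrm{MSE}_k(h)$. Taking $a_k=0$ shows that $m_k(G)\le1$. The rates with fixed and with adaptive equalizers are

$$R_k^{\rm fix}(G)=-\log m_k(G),\qquad R_k^{\rm ad}(G)=\min_{h\in\mathcal H_k}\log(1+\mathrm{SINR}_k(h)). \tag{4}$$

For a known $h$, the minimum of (3) over $a_k$ is $1/(1+\mathrm{SINR}_k(h))$. Hence $R_k^{\rm fix}\le R_k^{\rm ad}$.

We compare four ways of minimizing the transmit power.

- **(P1)** Minimize over covariance designs that meet the targets. This is an SDP [7].
- **(P2)** Minimize over beamformers that meet the targets. This is the nonconvex problem [1, eq. (20)].
- **(P3)** Minimize over beamformers that satisfy, for all $k$ and $h\in\mathcal H_k$,

$$\Re\{hg_k\}\ge\kappa_k\sqrt{\|hG\|^2+\sigma_k^2},\qquad \kappa_k^2=\frac{\gamma_k}{1+\gamma_k}. \tag{5}$$

 This is the conic restriction [1, eq. (22)].
- **(P4)** Minimize over beamformers and equalizers $a_k=1/f_k$, $f_k>0$, with $\mathrm{MSE}_k\le1/(1+\gamma_k)$ on $\mathcal H_k$. This is an SDP [1, Th. 2].

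The optimal power is nondecreasing from (P1) to (P4).

## III. The Price of Fixed Equalizers

We use the S-lemma in the following form [17].

*Lemma 1:* Let $q$ be a real-valued quadratic function and let $\varepsilon>0$. If $q(h)\ge0$ whenever $\|h-\hat h\|\le\varepsilon$, then there is a $\lambda\ge0$ such that $q(h)\ge\lambda(\varepsilon^2-\|h-\hat h\|^2)$ for all $h$.

When the multiplier $\lambda$ is large enough, a quadratic signal term can be replaced by an affine one.

*Lemma 2:* Let $W,A\succeq0$, $c>0$, $\sigma>0$ and $\lambda\ge\|A\|$. Suppose that, for all $h$,

$$c\,hWh^*\ge hAh^*+\sigma^2+\lambda(\varepsilon^2-\|h-\hat h\|^2). \tag{6}$$

Then there are $\alpha>0$ and $g$ with $gg^*\preceq W$ such that, whenever $\|h-\hat h\|\le\varepsilon$,

$$c|hg|^2\ge c\,(2\alpha\Re\{hg\}-\alpha^2)\ge hAh^*+\s_{}igma^2. \tag{7}$$

*Proof:* Denote the right side of (6) by $N(h)$. It is concave, because $\lambda\ge\|A\|$. The quadratic function $\varphi(h)=c\,hWh^*-N(h)$ is nonnegative, so it attains its minimum at some $h_0$. Put

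$$\psi(h)=\varphi(h)-c\,(h-h_0)W(h-h_0)^*=c\,(2\Re\{hWh_0^*\}-h_0Wh_0^*)-N(h).$$

The last expression shows that $\psi$ is convex. The middle one shows that its gradient vanishes at $h_0$. Therefore $\psi(h)\ge\psi(h_0)=\varphi(h_0)\ge0$ for all $h$.

Since $N(\hat h)>0$, this forces $Wh_0^*\ne0$. Set $\alpha=(h_0Wh_0^*)^{1/2}$ and $g=Wh_0^*/\alpha$. The Cauchy–Schwarz inequality gives $gg^*\preceq W$. On the ball, $\psi\ge0$ gives $c\,(2\alpha\Re\{hg\}-\alpha^2)\ge hAh^*+\sigma^2$, which is the second inequality in (7). The first follows from $|hg-\alpha|^2\ge0$. ∎

We can now state the main result.

*Theorem 1:* Let $W_1,\dots,W_K$ meet the targets on the balls (1). Let $v$ be a unit eigenvector of $S$ for its largest eigenvalue, and define

$$w_k=\frac{v^*W_kv}{\|S\|},\qquad\text{so that}\quad w_k\ge0,\quad\sum_kw_k=1. \tag{8}$$

Then there is a beamformer $G$ with $g_kg_k^*\preceq W_k$ and

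$$R_k^{\rm fix}(G)\ge R_k+\log(1-w_k),\qquad k=1,\dots,K. \tag{9}$$

*Proof:* Fix $k$ and define $\gamma_k'=(1+\gamma_k)(1-w_k)-1$. If $\gamma_k'\le0$, then (9) holds trivially, and we take $g_k=0$. Assume that $\gamma_k'>0$.

By Lemma 1, there is a $\lambda_k\ge0$ such that, for all $h$,

$$\frac{hW_kh^*}{\gamma_k}\ge h(S-W_k)h^*+\sigma_k^2+\lambda_k(\varepsilon_k^2-\|h-\hat h_k\|^2). \tag{10}$$

Insert $h=\hat h_k+\tau v^*$, divide by $\tau^2$ and let $\tau\to\infty$. This gives

$$\lambda_k\ge\|S\|\Big(1-w_k-\frac{w_k}{\gamma_k}\Big)=\|S\|\frac{\gamma_k'}{\gamma_k}.$$

Hence $\lambda_k'=\lambda_k\gamma_k/\gamma_k'$ satisfies $\lambda_k'\ge\|S\|$.

Multiply (10) by $\gamma_k/\gamma_k'\ge1$. Drop this factor from the nonnegative interference and noise terms, and add $hW_kh^*$ to both sides. With $c=1+1/\gamma_k'$, we obtain

$$c\,hW_kh^*\ge hSh^*+\sigma_k^2+\lambda_k'(\varepsilon_k^2-\|h-\hat h_k\|^2).$$

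Lemma 2 now applies with $A=S$. It yields $g_k$ with $g_kg_k^*\preceq W_k$, and $f_k=c\alpha>0$, such that

$$c|hg_k|^2\ge2f_k\Re\{hg_k\}-f_k^2/c\ge hSh^*+\sigma_k^2,\qquad h\in\mathcal H_k. \tag{11}$$

Carry this out for every user. Then $GG^*\preceq S$, so (11) implies

$$\|hG-f_ke_k^*\|^2+\sigma_k^2\le f_k^2\Big(1-\frac1c\Big)=\frac{f_k^2}{1+\gamma_k'},\qquad h\in\mathcal H_k.$$

The equalizer $a_k=1/f_k$ therefore achieves (9). ∎

*Corollary 1:* Let $j$ be an index with the largest weight. The beamformer of Theorem 1 satisfies

$$\sum_{k\ne j}\big(R_k-R_k^{\rm fix}(G)\big)_+\le\log e,\qquad \sum_{k=1}^K\Big(m_k(G)-\frac1{1+\gamma_k}\Big)_+\le1. \tag{12}$$

*Proof:* If $w_j=1$, the first sum is zero. Otherwise use $-\ln(1-w_k)\le w_k/(1-w_k)\le w_k/(1-w_j)$ and sum over $k\ne j$.

For the second bound, put $\mu_k=1/(1+\gamma_k)$. If $\mu_k+w_k<1$, then $m_k\le\mu_k/(1-w_k)\le\mu_k+w_k$. Otherwise $m_k\le1\le\mu_k+w_k$. Now sum over $k$. ∎

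The losses in (9) cannot be reduced, even with additional power.

*Proposition 1:* Let $w_1,\dots,w_K\in(0,1)$ sum to one. There is a sequence of instances, with targets met by beamformers having these weights, such that $R_k\to-\log(1-w_k)$ and $\sup_GR_k^{\rm fix}(G)\to0$ for every $k$.

*Proof:* Take $M=1$, $\hat h_k=1$, $\varepsilon_k=\varepsilon<1$, $\sigma_k^2=(1-\varepsilon)^3$ and $W_k=w_k$. The targets $\gamma_k=w_k/(2-w_k-\varepsilon)$ are met. For any $G$ and $a_k$, put $b=a_kg_k$. Then

$$\max_{h\in\mathcal H_k}\mathrm{MSE}_k(h)\ge(|b-1|+\varepsilon|b|)^2\ge\varepsilon^2.$$

Let $\varepsilon\to1$. ∎

Equal weights and large $K$ show that the constant $\log e$ in (12) is the best possible. Letting $w_j\to1$ shows that one user must be excepted.

Since $GG^*\preceq S$, the rounding preserves per-antenna power limits and all upper bounds on interference caused elsewhere. This relation is invariant under a change of coordinates. Theorem 1 therefore also holds for ellipsoids that share one shape and differ in center and scale.

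## IV. The SINR-Constrained Problems

### A. Exactness of the MSE Design for the Conic Restriction

It is shown in [1, Th. 4] that the MSE constraints imply (5). The converse also holds, and here each user may have an ellipsoid of its own shape.

*Theorem 2:* Let $\mathcal H_k=\{\hat h_k+\delta C:\delta\in\mathbb C^{1\times n},\ \|\delta\|\le1\}$ for any complex $n\times M$ matrix $C$. A beamformer satisfies (5) on $\mathcal H_k$ if and only if some equalizer $a_k=1/f$, $f>0$, gives $\mathrm{MSE}_k\le1/(1+\gamma_k)$ on $\mathcal H_k$. Consequently, (P3) and (P4) have the same feasible and optimal beamformers.

*Proof:* For $h=\hat h_k+\delta C$, write $x(\delta)=\Re\{hg_k\}$ and $s(\delta)=\|hG\|^2+\sigma_k^2$. The MSE constraint reads

$$\kappa_k^2f^2-2fx+s\le0. \tag{13}$$

It implies $x\ge\kappa_k\sqrt s$ by the inequality of arithmetic and geometric means.

Conversely, assume (5). Let $\mathcal K\subset\mathbb R^2$ be the convex hull of the pairs $(x(\delta),s(\delta))$ with $\|\delta\|\le1$. We first show that $x\ge\kappa_k\sqrt s$ on all of $\mathcal K$.

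Take a point $(\bar x,\bar s)=\sum_ip_i\,(x(\delta_i),s(\delta_i))$ of $\mathcal K$. Put $\bar\delta=\sum_ip_i\delta_i$ and

$$\tau=\sum_ip_i\|\delta_i-\bar\delta\|^2\le1-\|\bar\delta\|^2.$$

Let $u$ be a unit row eigenvector of $CGG^*C^*$ for its largest eigenvalue $\Lambda$. Then $\bar x=x(\bar\delta)$ and $\bar s\le s(\bar\delta)+\Lambda\tau$. For $\zeta\in\mathbb C$, expansion gives

$$\begin{aligned}x(\bar\delta+\zeta u)&=x(\bar\delta)+\Re\{\zeta uCg_k\},\\ s(\bar\delta+\zeta u)&=s(\bar\delta)+\Lambda\big(\|\bar\delta+\zeta u\|^2-\|\bar\delta\|^2\big)+2\Re\{\zeta uCGG^*\hat h_k^*\}.\end{aligned}$$

Choose the phase of $\zeta$ so that the real-part term in the first line vanishes. Change its sign, if necessary, so that the one in the second line is nonnegative. Finally, choose $|\zeta|$ so that $\|\bar\delta+\zeta u\|^2=\|\bar\delta\|^2+\tau$.

The point $\delta'=\bar\delta+\zeta u$ lies in the unit ball, with $x(\delta')=\bar x$ and $s(\delta')\ge\bar s$. Applying (5) at $\delta'$ gives $\bar x\ge\kappa_k\sqrt{\bar s}$.

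The left side of (13) is convex in $f$ and affine in $(x,s)$, and $\mathcal K$ is compact. At each point of $\mathcal K$, its minimum over $0\le f\le\max_{\mathcal K}x/\kappa_k^2$ is $s-x^2/\kappa_k^2\le0$. By the minimax theorem [18], a single $f$ satisfies (13) on all of $\mathcal K$. It is positive, because $s>0$. ∎

Thus the matrix inequality of order $M+K+2$ in [1, eq. (15)] describes the conic restriction exactly. Neither the ellipsoid method nor the larger SDP of [5] is needed for (P3).

Complex errors are essential. Take $M=1$, $G=[1\ \ 1]$ and a real channel $h\in[1-\varepsilon,1+\varepsilon]$, with $0<\varepsilon<1$. For every $\gamma_k<1$, (5) holds if the noise is small enough. Yet $\mathrm{MSE}_k\ge\frac12+2|a_kh-\frac12|^2$, which is at least $(1+\varepsilon^2)/2$ at one of the endpoints.

### B. Beamforming with Adaptive Receivers

With adaptive receivers, the exceptional user of Corollary 1 can be included.

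*Theorem 3:* Let a covariance design meet the targets on the balls (1). Then there is a beamformer with $GG^*\preceq S$ and

$$\sum_{k=1}^K\big(R_k-R_k^{\rm ad}(G)\big)_+\le\log K+6. \tag{14}$$

Conversely, for every sufficiently large $K$ there are an instance and such a design for which the left side is at least $\log K-\log\log K-7$ whenever $\|G\|_F^2\le\operatorname{Tr}S$.

*Proof:* The converse is proved in Appendix A. For (14), let $j$ be as in Corollary 1, and write $W=W_j$ and $\gamma=\gamma_j$.

*Rounding the other users.* For $k\ne j$, replace $W_k$ by $g_kg_k^*$ from Theorem 1, and put $B=\sum_{k\ne j}g_kg_k^*$. Since $B+W\preceq S$, (11) gives $\mathrm{SINR}_k\ge\gamma_k'$. As in Corollary 1, these users together lose at most $\log e$ bits.

If $\gamma<12K$, set $g_j=0$. The total loss is then at most $\log e+\log(13K)<\log K+6$. From now on, let $\gamma\ge12K$.

*Shrinking their beams.* Write $\lambda=\lambda_j$. As $B\preceq S-W$, (10) gives, for all $h$,

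$$hWh^*/\gamma\ge hBh^*+\sigma_j^2+\lambda(\varepsilon_j^2-\|h-\hat h_j\|^2). \tag{15}$$

Setting $h=0$ shows that $\lambda>0$. Comparing quadratic terms shows that $B\preceq W/\gamma+\lambda I$. Hence $T=\lambda(W/\gamma+\lambda I)^{-1}$ satisfies

$$TBT\preceq\lambda I,\qquad(I-T)B(I-T)\preceq W/\gamma. \tag{16}$$

Let $\rho=(1+4/\gamma)^{-1}$. Define the new beams $\tilde g_k=\sqrt\rho\,Tg_k$ for $k\ne j$, with total covariance $\tilde B=\rho\,TBT$.

Fix any $h$ and put $p=hWh^*$. Let $G_L$ collect any subset of the beams $g_k$, $k\ne j$. By (16),

$$\big|\,\|hTG_L\|-\|hG_L\|\,\big|\le\sqrt{p/\gamma}. \tag{17}$$

Apply $(y+z)^2\le(1+\eta)y^2+(1+1/\eta)z^2$, first with $\eta=4/\gamma$ and then with $\eta=1$. This gives

$$\rho\|hTG_L\|^2\le\|hG_L\|^2+p/4,\qquad\tilde B\preceq2B+2W/\gamma. \tag{18}$$

*User $j$.* Doubling (15) and using the second part of (18), we get

$$\frac8\gamma\,h\frac W2h^*\ge h\tilde Bh^*+\sigma_j^2+2\lambda(\varepsilon_j^2-\|h-\hat h_j\|^2).$$

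By (16), $2\lambda\ge\|\tilde B\|$. Lemma 2 therefore provides $\tilde g_j$ with $\tilde g_j\tilde g_j^*\preceq W/2$ and $\mathrm{SINR}_j\ge\gamma/8$ on $\mathcal H_j$. User $j$ loses at most three bits. By the first part of (18), the new total covariance is at most $B+3W/4\preceq S$.

*Users $k\ne j$.* Fix $h\in\mathcal H_k$. Let $s=|hg_k|^2$, and let $J$ be the interference plus noise in the design with beams $g_l$, $l\ne j$, and covariance $W$. Put $\phi=p/J\in[0,1]$.

By (18), the new interference plus noise is at most $J(1-\phi/4)$. By (17), the new signal power is at least

$$\rho\big(s-2\sqrt{sp/\gamma}\big)\ge\rho\big(s(1-\phi/4)-4J/\gamma\big).$$

The new SINR is thus at least $(1-4/\gamma)s/J-16/(3\gamma)$. Consequently, $1+\mathrm{SINR}_k(h)$ retains at least the fraction $1-6/\gamma\ge1-1/(2K)$ of its previous value.

Since $(1-1/(2K))^K\ge1/2$, these users together lose at most one further bit. The total loss is at most $\log e+4<6$. ∎

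## V. Rectangular Uncertainty Regions

Scalar quantization leads to boxes, for which Lemma 1 is not available. Central symmetry alone gives a weaker form of Theorem 1.

*Theorem 4:* Let $\mathcal H_k=\hat h_k+\varepsilon_k\mathcal D$, where $\mathcal D$ is nonempty and compact and $\mathcal D=-\mathcal D$. If a covariance design meets the targets, then there are weights $w_k\ge0$ with $\sum_kw_k\le1$, and a beamformer with $g_kg_k^*\preceq W_k$, such that

$$R_k^{\rm fix}(G)\ge R_k+\log(1-w_k)-1,\qquad k=1,\dots,K.$$

*Proof:* Let $\delta_0$ maximize $\delta S\delta^*$ over $\mathcal D$, with value $\Lambda$. Put $w_k=\delta_0W_k\delta_0^*/\Lambda$, or $w_k=0$ if $\Lambda=0$. Define $\gamma_k'$ as before, and take $g_k=0$ if $\gamma_k'\le0$.

Otherwise, write $s=\hat h_kW_k\hat h_k^*$, $b=\hat h_k(S-W_k)\hat h_k^*$ and $L=\varepsilon_k^2\Lambda$. Averaging the SINR constraints at $\hat h_k\pm\varepsilon_k\delta_0$, with denominators cleared, gives

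$$s+Lw_k\ge\gamma_k\big(b+L(1-w_k)+\sigma_k^2\big).$$

Hence $s\ge\gamma_k'(b+L+\sigma_k^2)>0$. Set $g_k=W_k\hat h_k^*/\sqrt s$, so that $g_kg_k^*\preceq W_k$ and $|\hat h_kg_k|^2=s$. For every $h\in\mathcal H_k$,

$$\mathrm{MSE}_k(h)\le2\big[\|a_k\hat h_kG-e_k^*\|^2+|a_k|^2(L+\sigma_k^2)\big].$$

The bracket is the MSE on the known channel $\hat h_k$ with noise variance $L+\sigma_k^2$. The SINR there is at least $\gamma_k'$, so the minimum of the bracket over $a_k$ is at most $1/(1+\gamma_k')$. ∎

## VI. Feasibility and Discussion

Robust targets may be infeasible at any power. In [1], the feasible targets and the tolerable error radius were computed numerically. We show that the total load is governed by

$$r=\min\big\{\operatorname{Tr}\Pi:\ 0\preceq\Pi\preceq I,\ \ \hat h_k(I-\Pi)\hat h_k^*\le\varepsilon_k^2\ \text{ for all }k\big\}. \tag{19}$$

If $\Pi$ were required to be a projector, $r$ would be the smallest dimension of a subspace that meets every ball. Thus $r$ is a fractional rank.

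*Theorem 5:* For the balls (1), with no power limit,

$$\sup_G\sum_k\big(1-m_k(G)\big)=r. \tag{20}$$

Moreover, if any covariance design meets the targets, then $\sum_k\gamma_k/(1+\gamma_k)\le r+1$.

*Proof:* We first prove the upper bound in (20). Let $G$ and $a_1,\dots,a_K$ have worst-case MSEs $\mu_k$. By Lemma 1, there are $\lambda_k\ge0$ with

$$\mathrm{MSE}_k(h)\le\mu_k+\lambda_k(\|h-\hat h_k\|^2-\varepsilon_k^2)\quad\text{for all }h.$$

Let $\Pi$ solve (19). Let $Q$ project onto the eigenvectors of $\Pi$ whose eigenvalues exceed a threshold drawn uniformly from $[0,1]$. Then $\mathrm E\,Q=\Pi$, so $\mathrm E\|\hat h_kQ-\hat h_k\|^2\le\varepsilon_k^2$. Inserting $h=\hat h_kQ$, averaging and summing gives

$$\sum_k\mu_k\ge\mathrm E\,\|\operatorname{diag}(a_1,\dots,a_K)\hat HQG-I\|_F^2\ge K-\mathrm E\operatorname{rank}Q=K-r.$$

For the lower bound, take $d_1,\dots,d_K\ge0$ and define

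$$D=\operatorname{diag}(\sqrt{d_k}),\quad A=D\hat H\hat H^*D,\quad Y=(I-A)_+,\quad G=\hat H^*D\,[\max\{A,1\}]^{-1}. \tag{21}$$

Checking each eigenvalue of $A$ shows that $D\hat HG=I-Y$ and $G^*G+Y\preceq I$. Therefore

$$\sqrt{d_k}\,(\hat h_k+\delta)G-e_k^*=\begin{bmatrix}\sqrt{d_k}\,\delta&-e_k^*Y^{1/2}\end{bmatrix}\begin{bmatrix}G\\Y^{1/2}\end{bmatrix},$$

and the last factor has norm at most one. With the precoder $tG$ and the equalizers $\sqrt{d_k}/t$, we obtain

$$m_k(tG)\le d_k\varepsilon_k^2+Y_{kk}+d_k\sigma_k^2/t^2. \tag{22}$$

Letting $t\to\infty$ shows that the supremum in (20) is at least

$$\operatorname{Tr}\min\{A,1\}-\sum_kd_k\varepsilon_k^2=\min_{0\preceq\Pi\preceq I}\Big\{\operatorname{Tr}\Pi+\sum_kd_k\big(\hat h_k(I-\Pi)\hat h_k^*-\varepsilon_k^2\big)\Big\}.$$

The equality holds because $A$ and $\hat H^*D^2\hat H$ have the same nonzero eigenvalues. The right side is the dual function of (19). The dualized constraints are strict at $\Pi=I$, so by Slater's condition its supremum over $d$ equals $r$.

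The last assertion follows from (20) and the second bound in (12). ∎

For random estimates, the load is shared evenly enough to give a threshold for a common target.

*Corollary 2:* Let $\hat H$ have i.i.d. $\mathcal{CN}(0,1/M)$ entries, and let $K,M\to\infty$ with $K/M\to\beta\in(0,\infty)$. Let all users have radius $\varepsilon\in(0,1)$ and target $\gamma$. Denote by $\nu$ the limiting eigenvalue law of $\hat H\hat H^*$, which is the Marchenko–Pastur law with mean one. Define $x_0$ and $\theta$ by

$$\int_{[0,x_0]}x\,d\nu(x)=\varepsilon^2,\qquad\theta=\nu([0,x_0]). \tag{23}$$

With probability tending to one, (P1)–(P4) are all feasible if $\gamma<1/\theta-1$, and all infeasible if $\gamma>1/\theta-1$.

*Proof:* Let $F$ be bounded on $[0,\infty)$ and continuous except possibly at one positive point. By unitary invariance, each diagonal entry of $F(\hat H\hat H^*)$ is distributed as $z^*F(\hat H\hat H^*)z$, where $z$ is independent and uniform on the unit sphere. Concentration on the sphere [20], a union bound and the Marchenko–Pastur theorem [19] give

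$$\max_k\Big|F(\hat H\hat H^*)_{kk}-\int F\,d\nu\Big|\to0\quad\text{in probability}. \tag{24}$$

Suppose that $\gamma<1/\theta-1$. Use (22) with $d_k=1/x_0$. By (24), its first two terms tend, uniformly in $k$, to

$$\varepsilon^2/x_0+\int(1-x/x_0)_+\,d\nu=\theta<\frac1{1+\gamma}.$$

Taking $t$ large makes (P4) feasible.

Suppose that $\gamma>1/\theta-1$. Since $\nu$ has a positive density near $x_0$, there is an $x_1\in(0,x_0)$ with $\nu([0,x_1])>1/(1+\gamma)$ and $\int_{[0,x_1]}x\,d\nu<\varepsilon^2$. Let $\Pi$ project onto the eigenvectors of $\hat H^*\hat H$ with eigenvalues above $x_1$.

By (24) with $F(x)=x\mathbf 1\{x\le x_1\}$, this $\Pi$ is feasible in (19) with probability tending to one. Also, $\operatorname{Tr}\Pi/K\to1-\nu([0,x_1])<\gamma/(1+\gamma)$. Theorem 5 then excludes feasibility of (P1). ∎

For $K=M$, the substitution $x_0=4\sin^2(\omega/2)$ turns (23) into

$$\varepsilon^2=\frac{\omega-\sin\omega\cos\omega}{\pi},\qquad\theta=\frac{\omega+\sin\omega}{\pi},\qquad0<\omega<\pi.$$

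As $\varepsilon\to0$, the threshold SINR grows only like $(\pi^2/12)^{1/3}\varepsilon^{-2/3}$. An error power of $-20$ dB limits the common SINR to about 5.3 dB. The closed-form precoder (21) attains every target below the threshold.

### A. Notes on Computation and Scope

The SDP (P1) returns both the covariances and the multipliers in (10). The constructions in Theorems 1 and 3 then need one eigenvector and $O(K)$ linear systems of order $M$. The resulting power is at most the optimum of (P1), and hence of (P2). The guarantee is a bound on the shortfall in rates. It is not an exact solution of (P2).

A common error shape is needed in Theorem 1. If the estimates are orthogonal and each user's error lies along its own estimate, the system consists of $K$ scalar links. With fixed equalizers, every one of them can lose arbitrarily many bits. We do not know whether the extra bit in Theorem 4 is needed for boxes. Nonlinear precoding and interference decoding are outside our model.

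## VII. Conclusion

For channel errors in balls, adaptive receivers and covariances of higher rank together gain at most $\log e$ bits, summed over all users but one. This bound is sharp and does not depend on the size of the system. Higher rank alone is worth at most $\log K+6$ bits over all users, with the correct leading term. The MSE design of [1] solves the conic restriction exactly. It also comes within one unit of the largest load of any covariance design, and it attains the feasibility threshold of large i.i.d. Rayleigh systems.

## Appendix A
## Proof of the Converse in Theorem 3

Let $M=K$, $\hat h_k=e_k^*$ and $\Gamma=K/(20\log K)$. Take $W_1=\Gamma I$ and $W_k=e_ke_k^*$ for $k\ge2$, and let $P=\operatorname{Tr}S$.

For $k\ge2$, set $\varepsilon_k=1/2$ and $\sigma_k=1$. On $\mathcal H_k$ we have $|he_k|^2\ge1/4$ and $\|h\|^2\le9/4$. The target $\gamma_k=1/(9\Gamma+13)$ is therefore met.

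Choose $\varepsilon_1\in(0,1)$ with $P(1-\varepsilon_1^2)/\varepsilon_1^2=K^{-2}$, and set $\sigma_1=1-\varepsilon_1$. On $\mathcal H_1$, the interference and the noise are each at most $\|h\|^2$. The target $\gamma_1=\Gamma/2$ is therefore met.

Let $G$ be any beamformer with $\|G\|_F^2\le P$. If $R_1^{\rm ad}(G)<1$, then user 1 alone loses at least

$$\log\Gamma-2\ge\log K-\log\log K-7.$$

It remains to treat the case in which $\mathrm{SINR}_1\ge1$ on $\mathcal H_1$.

Put $G'=[g_2\ \cdots\ g_K]$ and $t=1-\varepsilon_1^2$. Let $u$ be a unit row vector with $ue_1=ug_1=0$. Both channels $te_1^*\pm\varepsilon_1\sqrt t\,u$ lie in $\mathcal H_1$. Their signal power is at most $t^2P$, and for one of the two signs the interference is at least $\varepsilon_1^2t\|uG'\|^2$. Hence $\|uG'\|\le1/K$. Such vectors $u$ range over the unit sphere of a subspace of codimension at most two. The third singular value of $G'$ is thus at most $1/K$.

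Let $X$ be $G'$ without its first row, with rows $X_k$ indexed by $k\ge2$. There is an orthogonal projector $Q$ of rank two with $\|X(I-Q)\|\le1/K$. Define

$$\ell_k=\frac{|X_{kk}|^2}{\|X_k\|^2+1},\qquad\ell=\sum_{k\ge2}\ell_k,\qquad D=\operatorname{diag}\Big(\frac{\overline{X_{kk}}}{\|X_k\|^2+1}\Big).$$

Then $\operatorname{Tr}(DX)=\ell$, $\|DX\|_F^2\le\ell$ and $\|D\|\le1/2$. It follows that

$$\ell\le|\operatorname{Tr}(DXQ)|+|\operatorname{Tr}(DX(I-Q))|\le\sqrt{2\ell}+\tfrac12,$$

and so $\ell<3$.

At the nominal channel, the SINR $s_k$ of user $k\ge2$ satisfies $s_k/(1+s_k)\le\ell_k$. If $s_k\le1$, then $\log(1+s_k)\le3\ell_k$. If $s_k>1$, then $R_k\le1\le2\ell_k$. In both cases, $\min\{R_k,R_k^{\rm ad}(G)\}\le3\ell_k$. Using $R_k\ge\gamma_k$ for $\gamma_k\le1$, we conclude that

$$\sum_{k\ge2}\big(R_k-R_k^{\rm ad}(G)\big)_+\ge\frac{K-1}{9\Gamma+13}-9=\Big(\frac{20}9-o(1)\Big)\log K.$$

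This exceeds $\log K$ for large $K$. ∎
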